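# A RIGIDITY THEOREM FOR THE DECONVOLUTION OF SUPERLINEAR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

When $h$ is a positive definite quadratic function, the equation $f\,\square\,\xi=h$ can be solved for every proper deconvolution $f$ of $h$, and Volle's formula $\partial(h\boxminus f)=\partial h\boxminus\partial f$ holds for all such $f$. We prove that a finite superlinear convex function on $\mathbb R^n$, $n\geqslant2$, with either property is quadratic, unless its maximum over the ball of radius $r$ grows at least exponentially with $r$. No smoothness or symmetry is assumed, and the exponential threshold is attained. The same alternative follows for a superlinear $C^4$ function $h$ with positive definite Hessian such that one of the costs $\pm h(x-y)$ satisfies the weak Ma–Trudinger–Wang condition on the whole space.

## 1. Preliminaries

Throughout, $\Gamma_0$ is the class of proper lower semicontinuous convex functions on $\mathbb R^n$, and $\mathcal C_n$ is the class of finite convex functions which are *superlinear*: $h(x)/|x|\to+\infty$ as $|x|\to\infty$. The class $\mathcal C_n$ is stable under Fenchel conjugation. For $h\in\mathcal C_n$, the operators $\partial h$ and $\partial h^*=(\partial h)^{-1}$ have nonempty values and closed graphs, and they are locally bounded. By a *quadratic* function we mean a polynomial of degree two.

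The inf-convolution and the deconvolution are given by
$$(f\,\square\,\xi)(x)=\inf_u\{f(x-u)+\xi(u)\},\qquad (h\boxminus k)(x)=\sup_u\{h(x+u)-k(u)\}.$$
The second operation comes from the work of Hiriart-Urruty and Mazure [6] on the equation
$$\text{find }\xi\text{ such that}\quad f\,\square\,\xi=h. \tag{1}$$
Let $h\in\mathcal C_n$, and let $k\in\Gamma_0$ have a finite conjugate. By [4, Theorem 2.2],
$$h\boxminus k=(h^*-k^*)^*. \tag{2}$$
If moreover $h^*-k^*$ is convex, then Volle [17, Theorem 2] proved that
$$\partial(h\boxminus k)=\partial h\boxminus\partial k:=\big((\partial h)^{-1}\overset{*}{-}(\partial k)^{-1}\big)^{-1}, \tag{3}$$
where $A\overset{*}{-}B=\{x:x+B\subset A\}$.

Let $\mathcal D(h)$ be the set of proper functions of the form $h\boxminus k$. These are the proper upper envelopes of translates $h(\cdot+u)-c$ of $h$, and their conjugates are finite. One may always take $k\in\Gamma_0$, since $h\boxminus k=h\boxminus k^{**}$. Then $k^*$ is finite, because $k$ lies above a translate of $h$.

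If (1) is solvable for some $f\in\Gamma_0$, then $f^*+\xi^*=h^*$, so that $f\in\mathcal D(h)$ by (2). We ask when this necessary condition is sufficient.

**Definition.** A function $h\in\mathcal C_n$ is *generating* if (1) has a solution for every $f\in\mathcal D(h)$.

The name is borrowed from Balashov and Polovinkin [1], who call a convex set generating when every nonempty intersection of its translates is a Minkowski summand of it. Generating polytopes are described in [14, 2], and Ivanov [7] has given a criterion for smooth sets.

For functions, the closest work is that of Laude, Themelis and Patrinos [11]. For smooth strictly convex $h\in\mathcal C_n$, they compare $\mathcal D(h)$ with the class of those $f$ for which $h^*-f^*$ is convex. They obtain positive results in the quadratic and univariate cases, and show by an example that the two classes can differ.

The generating property also amounts to a nonsmooth form of Loeper's maximum principle [12], which expresses the weak Ma–Trudinger–Wang condition [13, 16] of optimal transport. That condition has been analysed by direct computation for power costs [16] and for rotation invariant costs [9].

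Let us say that $h$ has *slow growth* if, for each $\delta>0$, there are arbitrarily large $r$ with
$$\max_{|x|\leqslant r}h(x)\leqslant e^{\delta r}.$$
Our main result, Theorem 1, is that for $n\geqslant2$ the only generating functions of slow growth in $\mathcal C_n$ are quadratic. Nonquadratic examples exist with every positive exponential rate; we do not attempt to classify them.

The proof looks at regions near infinity where $h$ is almost affine. Section 3 uses them to pass to lower dimensions. Section 4 treats the one planar configuration in which they do not split $h$ into a sum.

We conclude with a notation and an elementary fact. For $a\in\operatorname{dom}f$ put
$$f_a(z)=f(a+z)-f(a).$$
Subgradients of nonconvex functions are understood in the global sense, so that a finite function having a subgradient at every point is convex.

**Lemma 1.** *Let $f,g\in\Gamma_0$ have finite conjugates, and let $p\in\partial f(a)\cap\partial g(b)$. Then $g_b\leqslant f_a$ if and only if $b-a\in\partial(g^*-f^*)(p)$.*

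**Proof:** One has $(f_a)^*(q)=f^*(q)-f^*(p)-\langle q-p,a\rangle$, and similarly for $g_b$. Both assertions therefore mean that $(g_b)^*\geqslant(f_a)^*$. ∎

## 2. On the solvability of the inf-convolution equation

The equivalence of (a) and (d) below is the functional counterpart of the support principle of [1] and of Karasëv's reduction to two translates [8].

**Proposition.** *For $h\in\mathcal C_n$ the following are equivalent:*

(a) *$h$ is generating;*

(b) *$h^*-f^*$ is convex for every $f\in\mathcal D(h)$;*

(c) *$\partial(h\boxminus f)=\partial h\boxminus\partial f$ for every $f\in\mathcal D(h)$;*

(d) *whenever $p_0\in\partial h(a_0)$, $p_1\in\partial h(a_1)$ and $p\in[p_0,p_1]$, there is a point $a$ such that*
$$p\in\partial h(a)\quad\text{and}\quad h_a\leqslant\max(h_{a_0},h_{a_1}). \tag{4}$$

**Proof:** If $f\,\square\,\xi=h$, then $h^*-f^*=\xi^*$ is convex. Conversely, if $h^*-f^*$ is convex, its conjugate solves (1), by the formula for the conjugate of a sum of finite convex functions. So (a) and (b) are equivalent, and they imply (c) by (3).

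Assume (c). Let $f=h\boxminus k\in\mathcal D(h)$ and $g=h\boxminus f$. As $g\leqslant k$, we have $g\in\mathcal D(h)$. Now (c) reads $\partial g^*=\partial h^*\overset{*}{-}\partial f^*$. Thus the locally Lipschitz function $h^*-f^*-g^*$ has zero gradient almost everywhere, and (b) follows.

Assume (b), and take the data of (d). The function $f=\max(h_{a_0},h_{a_1})$ belongs to $\mathcal D(h)$, and $0\in\partial f^*(p)$. Any $a\in\partial(h^*-f^*)(p)$ then lies in $\partial h^*(p)$, and $h_a\leqslant f$ by Lemma 1.

Finally assume (d). By induction it extends to convex hulls of finitely many subgradients. Let $f$ first be a maximum of finitely many translates $h(\cdot+u_i)-c_i$. Given $p$, choose $b\in\partial f^*(p)$. Then $p$ is a convex combination of subgradients of $h$ at the points $b+u_i$, with $i$ active at $b$. Hence there is $a\in\partial h^*(p)$ with $h_a\leqslant f_b$. By Lemma 1, $h^*-f^*$ has a subgradient at every $p$, so it is convex.

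An arbitrary $f\in\mathcal D(h)$ is the increasing limit of a sequence of such finite maxima. Their conjugates decrease to a finite convex function whose conjugate is $f$, that is, to $f^*$. This gives (b). ∎

Condition (d) shows that the generating property is preserved by invertible affine changes of variable and by addition of affine functions. So is slow growth, which also passes to restrictions to affine subspaces.

## 3. On the flat vectors of a convex function

**Definition.** A vector $\omega\neq0$ is *flat* for $h\in\mathcal C_n$ if there are points $b_j$ and numbers $\lambda_j\to+\infty$ such that
$$h_{b_j}/\lambda_j\to\langle\omega,\cdot\rangle\quad\text{pointwise}. \tag{5}$$

The convergence is then locally uniform, and $\partial h(b_j+z)/\lambda_j\to\omega$ locally uniformly in $z$ [15, Theorems 10.8 and 24.5]. The flat vectors form a cone which is closed in $\mathbb R^n\setminus\{0\}$. This cone is unchanged when $h$ is translated or an affine function is added to it.

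**Lemma 2.** *If $h\in\mathcal C_n$ has slow growth, then $0$ is in the convex hull of its flat unit vectors. In particular, when $n=1$ every nonzero number is flat.*

**Proof:** We may assume that $h\geqslant0=h(0)$. For $0<\varepsilon<1/4$, choose $r\geqslant\varepsilon^{-2}$ such that $h\leqslant e^{\varepsilon^2r}$ on the ball of radius $2r$. Let $w$ minimise, over the ball of radius $r$, the convex function
$$V(w)=\max_{|u|\leqslant r}\{h(w+u)-e^{\varepsilon|u|}\}.$$
Let $u$ be any maximiser for this $w$, and put $a=w+u$ and $\lambda=\varepsilon e^{\varepsilon|u|}$. Comparison with $u=0$ gives $e^{\varepsilon|u|}\leqslant1+e^{\varepsilon^2r}$, whence $|u|\leqslant2\varepsilon r$. Therefore
$$h_a(z)\leqslant e^{\varepsilon|u+z|}-e^{\varepsilon|u|}\qquad\text{for }|z|\leqslant1/\varepsilon.$$
Take $z$ of length $1/\varepsilon$ with $a\in\mathbb R_+z$. Convexity gives $h_a(z)\geqslant h(z)$, so $\lambda\geqslant\varepsilon h(z)/2$. By superlinearity, $\lambda\to\infty$ as $\varepsilon\to0$, uniformly in the choice of $u$.

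In particular $|u|\geqslant1/\varepsilon$ for small $\varepsilon$. With $\nu=u/|u|$ we obtain $\partial h(a)=\{\lambda\nu\}$ and
$$0\leqslant h_a(z)/\lambda-\langle\nu,z\rangle\leqslant2\varepsilon|z|^2\qquad\text{for }|z|\leqslant1/\varepsilon.$$
Thus every cluster point of the vectors $\nu$, as $\varepsilon\to0$, is flat.

The set $\partial V(w)$ is the convex hull of the vectors $\lambda\nu$ [5, Theorem VI.4.4.2]. By optimality of $w$, some convex combination $\bar\nu$ of at most $n+1$ of the vectors $\nu$ is a nonpositive multiple of $w$, and is zero unless $|w|=r$. Since $0\leqslant h(a)\leqslant\lambda\langle\nu,a\rangle$, each $\nu$ satisfies $\langle\nu,w\rangle\geqslant-|u|\geqslant-2\varepsilon r$. Hence $|\bar\nu|\leqslant2\varepsilon$, and it remains to let $\varepsilon\to0$. ∎

**Lemma 3.** *Let $h\in\mathcal C_n$, and let $Z$ be a compact convex set not containing $0$. Suppose that $\partial h(B_j)\subset\lambda_jZ$, where $\lambda_j\to\infty$ and the $B_j$ are balls whose radii tend to infinity. Then $Z$ contains a flat vector.*

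**Proof:** Let $b_j$ be the centre of $B_j$. A subsequence of $h_{b_j}/\lambda_j$ converges to a finite convex function $\Psi$, and the closure $Z'$ of $\operatorname{dom}\Psi^*$ lies in $Z$. Let $\omega$ be a point of largest norm in $Z'$.

Fix $z$, and let $q_r\in\partial\Psi(z+r\omega)$. As $r\to\infty$, the slope $\langle q_r,\omega\rangle$ tends to $\max_{Z'}\langle\cdot,\omega\rangle=|\omega|^2$. Since $|q_r|\leqslant|\omega|$, we get $q_r\to\omega$. Consequently $\Psi_{r\omega}\to\langle\omega,\cdot\rangle$, and a diagonal argument shows that $\omega$ is flat. ∎

For $\omega\ne0$ consider the nonempty closed sets
$$C_\omega(c)=\partial h\big(\{a:\langle\omega,a\rangle\leqslant c\}\big).$$
Let $n\geqslant2$, and choose coordinates $(x,y)\in\mathbb R^{n-1}\times\mathbb R$ in which $\omega=(0,1)$. We write $S^y=h(\cdot,y)\in\mathcal C_{n-1}$ for the sections of $h$, and $\Lambda^y$ for their conjugates. For fixed $q$ the function
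$$y\longmapsto-\Lambda^y(q)=\min_x\{h(x,y)-\langle q,x\rangle\}$$
belongs to $\mathcal C_1$. Let $\gamma^y(q)$ be its right derivative. Minimising successively in $x$ and in $y$, one sees that
$$(q,T)\in\partial h(x,y)\iff x\in\partial\Lambda^y(q)\ \text{ and }\ \sup_{v<y}\gamma^v(q)\leqslant T\leqslant\gamma^y(q). \tag{6}$$
It follows that
$$C_\omega(y)=\{(q,T):T\leqslant\gamma^y(q)\},\qquad \Lambda^{y'}-\Lambda^y=-\int_y^{y'}\gamma^v\,dv. \tag{7}$$

**Lemma 4.** *Let $h\in\mathcal C_n$ be generating, $n\geqslant2$, and let $\omega$ be flat. Then the sets $C_\omega(c)$ are convex. In the above coordinates, $\Lambda^{y'}-\Lambda^y$ is convex for $y'\geqslant y$, and every section $S^y$ is generating.*

**Proof:** Take $b_j,\lambda_j$ as in (5). Evaluate the inequality in (4) at $b_j$, using
$$h_a(b_j)=h_{b_j}(a)+h(b_j)-h(a).$$
After subtracting $h(b_j)$ and dividing by $\lambda_j$, we find in the limit that
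$$\langle\omega,a\rangle\leqslant\max(\langle\omega,a_0\rangle,\langle\omega,a_1\rangle). \tag{8}$$
So $C_\omega(c)$ is convex, and the second assertion follows from (7).

Now let $q_i\in\partial S^y(x_i)$ for $i=0,1$, and let $q\in[q_0,q_1]$. By (6), $q_i$ is the first component of some $p_i\in\partial h(x_i,y)$. Choose $p\in[p_0,p_1]$ with first component $q$, and let $a$ be given by (4). For $s\geqslant0$ put
$$A(s)=\{a'\in\partial h^*(p+s\omega):h_{a'}\leqslant h_a\text{ on }\omega^\perp\}.$$
To verify (d) for $S^y$, it suffices to find a point with last coordinate $y$ in one of these sets.

Each $A(s)$ is nonempty. Indeed, choose $\pi_j\in\partial h(b_j)$. Condition (d) provides points
$$a'_j\in\partial h^*\big(p+s(\pi_j-p)/\lambda_j\big)\quad\text{with}\quad h_{a'_j}\leqslant\max(h_a,h_{b_j}).$$
These points form a bounded sequence, and $h_{b_j}(z)\to-\infty$ when $\langle\omega,z\rangle<0$. By continuity, any cluster point belongs to $A(s)$.

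Each $A(s)$ is convex, because $h$ is affine on $\partial h^*(p+s\omega)$. As $A$ is locally bounded and has a closed graph, the union of the sets $A(s)$ is connected. It contains $a$, whose last coordinate is at most $y$ by (8). On $A(s)$, the last coordinate is at least $(h^*(p+s\omega)-h^*(p))/s$, which tends to $+\infty$ with $s$. So the value $y$ is taken. ∎

The next proof uses an idea from the study of additively decomposed quasiconvex functions by Debreu and Koopmans [3]: an almost affine summand forces the other summand to be convex.

**Lemma 5.** *Let $n\geqslant2$, and let $h\in\mathcal C_n$ be generating and of slow growth. If $h(x,y)=G(x)+H(y)$ with $y\in\mathbb R$, then $H$ is quadratic.*

**Proof:** We first show that, for $T_i\in\partial H(y_i)$ and $0\leqslant s\leqslant1$, there is a point $y$ with
$$y\in\partial H^*\big((1-s)T_0+sT_1\big),\qquad H_y\leqslant(1-s)H_{y_0}+sH_{y_1}. \tag{9}$$
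By Lemma 2, $G$ has a flat unit vector $\nu$. Take corresponding sequences $b_j,\lambda_j$, subgradients $\pi_j\in\partial G(b_j)$, and a minimiser $x_0$ of $G$. Condition (d) for the points $(x_0,y_0)$ and $(b_j,y_1)$ gives a point $(x'_j,y'_j)$ which satisfies (4) with the subgradient $(s\pi_j,(1-s)T_0+sT_1)$. Along a subsequence, $y'_j$ tends to some $y$.

Evaluate the inequality in (4) at $(\beta\nu/\lambda_j,z)$, where $\beta,z\in\mathbb R$. Using the subgradient inequality for $G$ at $x'_j$, we obtain in the limit
$$s\beta+H_y(z)\leqslant\max\big(H_{y_0}(z),\ \beta+H_{y_1}(z)\big).$$
The choice $\beta=H_{y_0}(z)-H_{y_1}(z)$ proves (9).

By Lemma 2, any $\tau\neq0$ is flat for $H$. In (9), let $y_1$ run through a sequence as in (5), with $s=1/\lambda_j$. In the limit we get $y\in\partial H^*(T_0+\tau)$ such that $H_y(z)-\tau z\leqslant H_{y_0}(z)$ for all $z$. By Lemma 1, the function $H^*(\cdot+\tau)-H^*$ has a subgradient at every $T_0$, so it is convex.

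As this holds for both signs of $\tau$, the distribution $(H^*)''$ is translation invariant. Hence $H^*$ and $H$ are quadratic. ∎

## 4. On three flat vectors in the plane

In this section $h\in\mathcal C_2$ is generating and of slow growth, and the vectors
$$\omega_1=(1,0),\qquad\omega_2=(0,1),\qquad\omega_3=(-1,-1)$$
are flat. We shall find a flat vector strictly between $\omega_1$ and $\omega_2$. The difficulty is that the numbers $\lambda_j$ in (5) may have quite different orders of magnitude for these two vectors. We must therefore carry flatness from one scale to another. The notation of (6) and (7) is used with $\omega=\omega_2$.

**Lemma 6.** *There is $K\geqslant1$ such that $\gamma^y$ is $K$-Lipschitz for all large $y$.*

**Proof:** Let $R_i(c)$ be the recession cone of the closed convex set $C_{\omega_i}(c)$. It increases with $c$. Write $[u,v]$ for the distribution $\partial_u\partial_vh^*$. This expression is bilinear and symmetric, and $[u,u]\geqslant0$.

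The sets $C_{\omega_i}(c)$ are the sublevel sets of the left derivative of $h^*$ in the direction $\omega_i$. So $u$ belongs to all the cones $R_i(c)$ exactly when this derivative is nonincreasing along $u$. Equivalently, all the differences $h^*-h^*(\cdot-s\omega_i)$, $s>0$, are nonincreasing along $u$; that is, $[u,\omega_i]\leqslant0$.

Call $u$ *good* if it belongs to some $R_2(c)$. Since $\omega_1+\omega_2+\omega_3=0$, the sets $C_{\omega_1}(-c)$, $C_{\omega_2}(2c)$ and $C_{\omega_3}(-c)$ cover the plane, and hence so do their recession cones. Letting $c\to+\infty$, we see that a vector $u$ which is not good satisfies
$$[u,\omega_1]\leqslant0\quad\text{or}\quad[u,\omega_3]\leqslant0.$$

Suppose that none of the vectors $u=\varepsilon\omega_1-\omega_2$, $\varepsilon>0$, is good. The first alternative is impossible, since it gives $[u,\omega_2]=\varepsilon[u,\omega_1]-[u,u]\leqslant0$. So the second one holds for all $\varepsilon$, and $[\omega_2,\omega_3]\geqslant0$. But then
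$$[\omega_1,\omega_2]=-[\omega_2,\omega_2]-[\omega_2,\omega_3]\leqslant0,$$
and again $[u,\omega_2]\leqslant0$, a contradiction.

Thus some $\varepsilon\omega_1-\omega_2$ is good. By symmetry, so is some $\varepsilon'\omega_3-\omega_2$ with $\varepsilon'>0$. Hence $(\pm1,-K)\in R_2(y)$ for a suitable $K\geqslant1$ and all large $y$. The conclusion follows from (7). ∎

After a translation and the subtraction of an affine function, we may assume that $\gamma^y$ is $K$-Lipschitz for $y\geqslant0$, and that $h\geqslant0=h(0)$. Put
$$H(y)=\min_xh(x,y),\qquad G^y=h(\cdot,y)-H(y).$$
The function $H$ belongs to $\mathcal C_1$ and has slow growth. We denote its right derivative by $H'$, so that $H'(y)=\gamma^y(0)$. By (6), if $(t,T)\in\partial h(x,y)$ with $t>0$, and if $v\geqslant0$, then
$$T\leqslant H'(v)+Kt\ \text{ when }y\leqslant v,\qquad T\geqslant H'(v)-Kt\ \text{ when }y>v. \tag{10}$$

For $y,y'\geqslant0$, the function $\Lambda^{y'}-\Lambda^y$ is $K|y'-y|$-Lipschitz by (7). Since $(G^y)^*=\Lambda^y-\Lambda^y(0)$, we have $(G^y)^*\leqslant(G^{y'})^*+K|y'-y|\,|\cdot|$. Conjugation yields
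$$\min\{G^{y'}(x'):|x'-x|\leqslant K|y'-y|\}\leqslant G^y(x)\qquad(y,y'\geqslant0). \tag{11}$$
For $t,\ell>0$ and $x\in\partial\Lambda^y(t)$, conjugation also gives
$$G^y(x)-\min_{|z|\leqslant\ell}G^y(x+z)=\min_{0\leqslant\tau\leqslant t}\{\Lambda^y(\tau)-\Lambda^y(t)+x(t-\tau)+\ell|\tau|\}. \tag{12}$$
Here the minimum over $\mathbb R$ has been restricted to $[0,t]$. This is legitimate because the last term is smallest at $0$, and the sum of the others is convex and smallest at $t$.

The right side of (12) is nondecreasing in $x$. Let $E_\ell(t,y)$ be its value at $x=X(t,y)$, the right derivative of $\Lambda^y$ at $t$. Then
$$0\leqslant E_\ell(t,y)\leqslant\ell t,\qquad E_{\ell+d}(t,y)\leqslant E_\ell(t,y)+dt\quad(d\geqslant0). \tag{13}$$

Now fix $\ell\geqslant1$, and set
$$\alpha=\frac1{1000K},\qquad\mu=\max_{[-2\ell,2\ell]^2}h,\qquad t_*=\max\{20\mu,\ H'(0),\ \ell\}.$$
For $t\geqslant t_*$, the flatness of the section $h(\cdot,y)$ at the slope $t$ will be measured by
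$$m(t,y)=\frac{E_\ell(t,y)+\mu}{\ell t}\in[0,2].$$
By (12) and the convexity of $\Lambda^{y'}-\Lambda^y$ for $y'\geqslant y$, the function $m(t,\cdot)$ is nondecreasing on $\mathbb R$. The Lipschitz bound on this difference gives in addition
$$m(t,y)\geqslant m(t,y')-\frac{2K}{\ell}\max(y'-y,0)\qquad(y,y'\geqslant0). \tag{14}$$

For $t\geqslant t_*$ let $Y(t)>0$ be the least $y$ such that $H'(y)\geqslant t/\alpha^2$. The function
$$y\longmapsto y+\ell\sqrt{t/H'(y)}$$
is lower semicontinuous and coercive on $[Y(t),+\infty[$. Let $\eta(t)$ be a minimiser, and put $\sigma(t)=\sqrt{t/H'(\eta(t))}$. Thus $0<\sigma(t)\leqslant\alpha$ and
$$\eta(t)+\ell\sigma(t)\leqslant y+\ell\sqrt{t/H'(y)}\qquad\text{for all }y\geqslant Y(t). \tag{15}$$
At the level $\eta(t)$ one can lower the slope by any amount, at a cost which does not depend on that amount.

**Lemma 7.** *Let $t\geqslant t'\geqslant t_*$ and $\sigma=\sigma(t)$. If $H'(v)\geqslant2t'/\sigma^2$, then*
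$$m(t',v)\geqslant m(t,\eta(t))-10\sigma.$$

**Proof:** Write $\eta=\eta(t)$, $m=m(t,\eta)$, $a=(X(t,\eta),\eta)$ and $T=\gamma^\eta(t)$. Then $(t,T)\in\partial h(a)$ and $|T/t-\sigma^{-2}|\leqslant K$. Put
$$d=m\ell\sigma^2(1-2\sigma)^2\leqslant2\ell\sigma^2.$$
Inequality (15) at $y=\eta+d$ gives $\sqrt{t/H'(\eta+d)}\geqslant\sigma(1-2\sigma)$. Therefore
$$H(\eta+d)-H(\eta)\leqslant dH'(\eta+d)\leqslant m\ell t=E_\ell(t,\eta)+\mu.$$
By (12) and (11), there is $z_1$ with $|z_1|\leqslant\ell+Kd$ such that
$$G^{\eta+d}(X(t,\eta)+z_1)\leqslant G^\eta(X(t,\eta))-E_\ell(t,\eta).$$
The vector $z=(z_1,d)$ thus satisfies $h_a(z)\leqslant\mu$. It lies in $[-2\ell,2\ell]^2$, so $h_0(z)=h(z)\leqslant\mu$ as well.

Apply condition (d) to the subgradients $0\in\partial h(0)$ and $(t,T)\in\partial h(a)$. With $T'=Tt'/t$, we obtain a point $a'=(x',y')$ such that
$$(t',T')\in\partial h(a'),\qquad h_{a'}(z)\leqslant\mu.$$
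We locate $y'$ by means of (10) and the bound $|T'/t'-\sigma^{-2}|\leqslant K$. Note that $v>0$, as $H'(0)\leqslant t'$. If $y'\leqslant0$, then $T'/t'\leqslant1+K$. If $y'>v$, then $T'/t'\geqslant2\sigma^{-2}-K$. Both are impossible, since $\sigma\leqslant\alpha$. Hence
$$0<y'\leqslant v,\qquad H'(y')\geqslant T'-Kt'\geqslant t'(\sigma^{-2}-2K).$$

By (11), there is $z_2$ with $|z_2|\leqslant\ell+2Kd$ and $G^{y'}(x'+z_2)\leqslant G^{y'+d}(x'+z_1)$. Using (12) and (13), we get
$$\begin{aligned}\mu\geqslant h_{a'}(z)&\geqslant G^{y'}(x'+z_2)-G^{y'}(x')+dH'(y')\\&\geqslant-E_\ell(t',y')+dt'(\sigma^{-2}-4K).\end{aligned}$$
Consequently
$$m(t',v)\geqslant m(t',y')\geqslant m(1-2\sigma)^2(1-4K\sigma^2)\geqslant m(1-5\sigma)\geqslant m-10\sigma.\qquad∎$$

**Lemma 8.** *Under the assumptions of this section, $h$ has a flat vector with two positive coordinates.*

**Proof:** We begin by choosing two scales. By Lemma 2 applied to $H$, there are a number $T\geqslant4t_*/\alpha^2$ and an interval $J$ of length $\ell$ on which $T\leqslant H'\leqslant2T$. Since $\omega_1$ is flat, there is also $(t_0,T_0)\in\partial h(x_0,y_0)$ with
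$$t_0>2\alpha^2T,\qquad T_0<t_0,\qquad h(x_0,y_0)-h(x_0-\ell,y_0)\geqslant\tfrac9{10}\ell t_0.$$
Put $t_k=4^{-k}t_0$. As long as $t_k\geqslant t_*$, write $Y_k,\eta_k,\sigma_k$ for the values of $Y,\eta,\sigma$ at $t_k$, and put $m_k=m(t_k,\eta_k)$. By (10) we have $y_0\leqslant\eta_0$, so that $m_0\geqslant9/10$.

For $k\geqslant1$, the interval $[Y_k,Y_{k-1}[$ is the set where $t_k\leqslant\alpha^2H'<4t_k$. Thus $J$ is covered by at most two of these intervals, with $t_k\geqslant t_*$, and one of them is longer than $\alpha\ell$. Let $N\geqslant1$ be the least index such that $Y_{N-1}-Y_N>\alpha\ell$. Then $t_N\geqslant t_*$.

We claim that
$$\eta_{k-1}\leqslant\eta_k+4\ell\sigma_k\qquad\text{for }1\leqslant k<N. \tag{16}$$
If $\eta_k\geqslant Y_{k-1}$, then (15) gives $\eta_{k-1}\leqslant\eta_k+2\ell\sigma_k$. Otherwise $\sigma_k>\alpha/2$, and (15) gives
$$\eta_{k-1}\leqslant Y_{k-1}+\alpha\ell\leqslant Y_k+2\alpha\ell\leqslant\eta_k+4\ell\sigma_k.$$

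We now descend from $t_0$ to $t_N$ in steps whose costs are dominated by a geometric series. Let $k_0=0$, and let $k_{i+1}$ be the least $k$ such that $k_i<k<N$ and $\sigma_k^2>2\sigma_{k_i}^2$. When this process stops, at $k_r$ say, put $k_{r+1}=N$. By construction,
$$\sum_{i=0}^r\sigma_{k_i}\leqslant\frac{\alpha}{1-2^{-1/2}}<4\alpha.$$
For $0\leqslant i\leqslant r$ and $k=k_{i+1}$, we have $\sigma_{k-1}^2\leqslant2\sigma_{k_i}^2$. Hence $H'(\eta_{k-1})=4t_k/\sigma_{k-1}^2\geqslant2t_k/\sigma_{k_i}^2$, and Lemma 7 yields
$$m(t_k,\eta_{k-1})\geqslant m_{k_i}-10\sigma_{k_i}.$$
When $i<r$, we deduce from (14) and (16) that
$$m_{k_{i+1}}\geqslant m_{k_i}-10\sigma_{k_i}-8K\sigma_{k_{i+1}}.$$
For the last step put $t=t_N$ and $y=Y_{N-1}-\alpha\ell/2$. By (15), $\eta_{N-1}-y\leqslant3\alpha\ell/2$. Using (14) once more and adding up, we find
$$m(t,y)\geqslant\tfrac9{10}-4(10+8K)\alpha-3K\alpha>\tfrac45.$$

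Since $\mu\leqslant\ell t/20$, this gives $E_\ell(t,y)\geqslant3\ell t/4$. On the other hand, the choice $\tau=t/2$ in (12) gives
$$E_\ell(t,y)\leqslant\tfrac t2\big(X(t,y)-X(t/2,y)+\ell\big).$$
Therefore $X(t,y)-X(t/2,y)\geqslant\ell/2$.

Let $x$ be the midpoint of $[X(t/2,y),X(t,y)]$, and let $B$ be the open disc of radius $\alpha\ell/2$ about $(x,y)$. The functions $X(\tau,\cdot)$ are $K$-Lipschitz on $[0,+\infty[$ by (7). So each $(x',y')\in B$ satisfies
$$X(t/2,y')<x'<X(t,y'),\qquad Y_N<y'<Y_{N-1}.$$
By (6) and (10), $\partial h(B)\subset tZ$, where
$$Z=[\tfrac12,1]\times[\alpha^{-2}-K,\ 4\alpha^{-2}+K].$$
The rectangle $Z$ lies in the open positive quadrant and does not depend on $\ell$. Both $t\geqslant\ell$ and the radius of $B$ tend to infinity with $\ell$, so Lemma 3 completes the proof. ∎

## 5. On the growth of generating functions

We can now prove the main result.

**Theorem 1.** *Let $n\geqslant2$, and let $h$ be a finite superlinear convex function on $\mathbb R^n$. Assume that $f\,\square\,\xi=h$ is solvable for every $f\in\mathcal D(h)$ or, equivalently, that*
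$$\partial(h\boxminus f)=\partial h\boxminus\partial f\qquad\text{for all }f\in\mathcal D(h).$$
*Then either $h$ is quadratic, or there is $\delta>0$ such that*
$$\max_{|x|\leqslant r}h(x)\geqslant e^{\delta r}\qquad\text{for all large }r.$$

**Proof:** Suppose that the second alternative fails, so that $h$ has slow growth.

We first make a remark. Assume that, in some coordinates $(x,y)$, all the differences $\Lambda^y-\Lambda^0$ are affine, say
$$\Lambda^y(q)=\Lambda^0(q)+\langle b(y),q\rangle-H(y).$$
The left side is concave in $y$. Replacing $q$ by $\lambda q$ and letting $\lambda\to\pm\infty$, we see that $b(y)=yb$ for a fixed vector $b$. Conjugation gives
$$h(x+yb,y)=S^0(x)+H(y), \tag{17}$$
and $H$ is quadratic by Lemma 5.

Let $n=2$. We claim that there are two opposite flat vectors. Suppose not, and pick a flat unit vector $\omega_3$. Then $-\omega_3$ lies in an open arc of the unit circle which contains no flat vector and whose endpoints $\omega_1,\omega_2$ are flat. The length of this arc is at most $\pi$ by Lemma 2, and it differs from $\pi$ by assumption.

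After multiplication by positive numbers, we therefore have $\omega_1+\omega_2+\omega_3=0$, with $\omega_1,\omega_2$ independent. A linear change of variable puts us in the situation of Section 4. Lemma 8 then produces a flat vector in the arc, a contradiction.

So let $\pm\omega$ be flat. By Lemma 4, applied to both vectors, the differences $\Lambda^y-\Lambda^0$ are affine, and (17) holds. Lemma 5, with the two variables exchanged, shows that $S^0$ is quadratic too. This settles the case $n=2$.

For $n\geqslant3$ we argue by induction. Lemma 2 provides a flat vector. The corresponding sections $S^y$ are generating by Lemma 4 and have slow growth, so they are quadratic. The leading term of $\Lambda^y$ is
$$Q^y(q)=\lim_{\lambda\to\infty}\lambda^{-2}\Lambda^y(\lambda q).$$
It is a nonnegative concave function of $y\in\mathbb R$, and hence does not depend on $y$. Thus the differences $\Lambda^y-\Lambda^0$ are affine, and (17) shows that $h$ is quadratic. ∎

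**Examples:** For differentiable strictly convex $h\in\mathcal C_n$, condition (d) says that, for each $z$, the quantity $h_a(z)$ is a quasiconvex function of $p=\nabla h(a)$. When $h$ is quadratic this function is affine, so the first alternative occurs.

For $h(x)=\sum_i\cosh x_i$ one finds
$$h_a(z)=\sum_i\Big(p_i\sinh z_i+\sqrt{1+p_i^2}\,(\cosh z_i-1)\Big),$$
which is convex in $p$. Hence $\sum_i\cosh(\delta x_i)$ is generating for every $\delta>0$, and the exponential bound cannot be improved.

Generating functions need not have separated variables. For $h(x,y)=e^x+e^y+e^{-x-y}$, $a=(x,y)$ and $w=e^{-x-y}$, one has
$$h_a(z)=p_1(e^{z_1}-1)+p_2(e^{z_2}-1)+w\,(h(z)-3).$$
Here $h(z)\geqslant3$. Moreover $w$ is convex in $p$, being the least number for which $(p_1+w,p_2+w,w)$ lies in the convex set $\{q\in\mathbb R_+^3:q_1q_2q_3\geqslant1\}$.

The assumption $n\geqslant2$ is needed. When $n=1$, $h_a(z)$ is monotone in $a$, so every $h\in\mathcal C_1$ is generating. Nor does (d) imply the alternative without superlinearity. The Lipschitz function $h(x)=\log(1+\sum_ie^{x_i})$ satisfies (d), because its gradients fill an open simplex and $h_a(z)=\log\big(1+\sum_ip_i(e^{z_i}-1)\big)$.

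In dual form, the theorem concerns convex envelopes. Taking the convex envelope preserves semiconcavity with respect to a quadratic function. Above the growth of the entropy, no other reference function has this property.

**Corollary.** *Let $n\geqslant2$, and let $\varphi$ be a finite convex function on $\mathbb R^n$ with $\varphi(p)/(|p|\log|p|)\to+\infty$ as $|p|\to\infty$. Then $\varphi$ is quadratic if and only if $\varphi-F^{**}$ is convex for every finite function $F$ which has an affine minorant and for which $\varphi-F$ is convex.*

**Proof:** Put $h=\varphi^*$. For each $R>0$ we have $\varphi(p)\geqslant R|p|\log|p|-C_R$, so $h(x)\leqslant C_R+Re^{|x|/R}$. Thus $h\in\mathcal C_n$ has slow growth. By (2), the functions $F^{**}$ in question are exactly the conjugates of the members of $\mathcal D(h)$. The stated property is therefore condition (b), and we conclude by Theorem 1 and the first example. ∎

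We finish with the application to optimal transport. Let $h\in\mathcal C_n$ be of class $C^4$ with positive definite Hessian, and let $c(x,y)=\pm h(x-y)$. Since $\nabla h$ is a diffeomorphism of $\mathbb R^n$, this cost is twisted and nondegenerate, and $\mathbb R^n$ is $c$-convex in both variables.

We use Loeper's maximum principle ([12]; see also [10, Theorem 4.10]) in the following form. If $c$ satisfies the weak Ma–Trudinger–Wang condition on $\mathbb R^n\times\mathbb R^n$, and $\nabla_xc(\bar x,y_s)$ is affine in $s\in[0,1]$, then for all $x$
$$c(\bar x,y_s)-c(x,y_s)\leqslant\max_{i=0,1}\{c(\bar x,y_i)-c(x,y_i)\}. \tag{18}$$

**Theorem 2.** *Let $n\geqslant2$, and let $h$ be a superlinear $C^4$ function on $\mathbb R^n$ with positive definite Hessian and slow growth, for instance polynomial growth. If one of the costs $\pm h(x-y)$ satisfies the weak Ma–Trudinger–Wang condition on $\mathbb R^n\times\mathbb R^n$, then $h$ is quadratic.*

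**Proof:** For the minus sign, (18) is condition (d).

For the plus sign, (18) says that $h_a(z)$ is quasiconcave in $p=\nabla h(a)$. Let $z\neq0$. Since $h_a(z)\geqslant\langle p,z\rangle$, each superlevel set of this function is a closed convex set containing a half-space with inner normal $z$. It is therefore such a half-space, or the whole space. So $h_a(z)$ is a nondecreasing function of $\langle p,z\rangle$, and (d) holds again.

In both cases Theorem 1 applies. ∎
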